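# Gradient flow teaches stable linear RNNs to integrate in a time independent of width and memory length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrating an input over long times requires finely tuned recurrent weights. Existing theory describes how training finds this tuning when the initial weights are small or the tangent kernel is frozen. We treat the full dynamics of a dense linear network that learns a scalar leaky integrator of white noise. The initial weights are Gaussian with any stable variance, and the feature-learning strength is any fixed positive number. Training is gradient flow on the population loss, constrained to weights with no unstable eigenvalue. We prove that, with high probability at large width, any prescribed relative error is reached in a time independent of both width and memory length. The frozen-kernel limit instead needs a time exponential in the memory length. For long memories, the relative loss stays near one and then drops abruptly. At the drop, only a bounded number of eigenvalues have left a fixed neighborhood of the random bulk, and one of them has a time constant comparable to the target's. The proof rests on an exact identity for Hankel operators, which gives lower bounds on the gradient at every width.

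## I. Introduction

A neural integrator holds information for much longer than the time constant of its neurons. It can do so with an eigenvalue tuned close to marginal stability, as in a line attractor [1], or by passing activity along a feedforward chain [2]. Which mechanism does gradient descent build, and how long does it take? For some targets, longer memory is known to produce exponentially long training plateaus [3].

Bordelon, Cotler, Pehlevan and Zavatone-Veth [4] posed these questions for a randomly initialized linear recurrent neural network (RNN) learning a leaky integrator. For small initial weights, they derived an approximate two-variable description in which one eigenvalue leaves the bulk. They conjectured that this description has a well-defined limit as the memory becomes infinite. In the lazy limit [5], they computed the tangent kernel and showed that the target lies in its function space only when the target eigenvalue is inside the initial spectrum. They left open the interaction of the bulk with the learned modes, and the effect of structured initial weights.

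Other analyses also simplify the task or the weights. They use a fixed-point task [6], a canonical parameterization [7], symmetric connectivity [8], low-rank connectivity [9], or small initialization [10]. For a recall task, Qian and Pehlevan [11] find that training from small weights gives a marginally stable rank-one solution.

Here we analyze the integrator problem of Ref. [4] for every stable initialization scale and every positive feature-learning strength, with the spectrum constrained not to become unstable. We do not solve for the trajectory. Instead, we bound the gradient from below at every network that outperforms the zero filter, with constants independent of the width. These bounds imply a bounded learning time and, for long memories, an abrupt transition and a slow outlier eigenvalue.

## II. Setup

The network is
$$(\partial_t+1)\mathbf h=\tfrac1{\sqrt N}\mathbf W\mathbf h+\mathbf u\,x(t),\qquad y=\tfrac1{\gamma N}\mathbf v^\top\mathbf h .$$
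The entries of $\mathbf W,\mathbf u,\mathbf v$ start as independent $\mathcal N(0,\sigma^2)$ variables. The parameter $\gamma>0$ sets the strength of feature learning. Let $f$ be the impulse response and let $f_\star(t)=\mathrm e^{-c_\star t}$ be the target. For white noise input, the population loss and training rule are
$$L=\int_0^\infty(f-f_\star)^2dt,\qquad \frac d{ds}(\mathbf W,\mathbf u,\mathbf v)=-\frac{\gamma^2N}2\nabla L .$$
The *relative loss* $\mathcal E=2c_\star L$ equals one for the zero filter.

In the proofs we use the variables
$$\mathbf A=\frac{\mathbf W/\sqrt N-\mathbf I}{\sqrt\gamma},\qquad \mathbf b=\frac{\mathbf u}{\sqrt{\gamma N}},\qquad \mathbf c=\frac{\mathbf v}{\sqrt{\gamma N}},\qquad \kappa=\frac{c_\star}{\sqrt\gamma},$$
and multiply $t$ and $s$ by $\sqrt\gamma$. This preserves $\mathcal E$. With $\theta=(\mathbf A,\mathbf b,\mathbf c)$, it gives
$$f(t)=\mathbf c^\top\mathrm e^{\mathbf At}\mathbf b,\qquad f_\star(t)=\mathrm e^{-\kappa t},\qquad \dot\theta=-\tfrac12\nabla L. \tag{1}$$
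We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator and $L^2$ norms.

Equation (1) is defined while $\mathbf A$ is strictly stable. A mode that decouples from the input or output could reach the imaginary axis at finite loss, as happens in related control problems [12]. We therefore use the standard constrained continuation of a gradient flow [13]. Let $\mathcal S$ be the set of parameters for which $\mathbf A$ has spectrum in $\operatorname{Re}z\le0$, and iterate
$$\theta_{k+1}\in\operatorname*{arg\,min}_{\theta\in\mathcal S}\Big\{L(\theta)+|\theta-\theta_k|^2/h\Big\}. \tag{2}$$
A *training trajectory* $(\theta_s,L(s))$ is any limit of the iterates and their losses along a sequence $h\to0$, with $s=kh$. Trajectories exist for all time. They coincide with the solution of (1) for as long as that solution is strictly stable. Moreover $L(\theta_s)\le L(s)$, with equality for almost every $s$ (Appendix D).

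## III. Learning a long-memory integrator

### A. Dynamics with feature learning

**Theorem 1.** *Fix $0<\sigma<1$ and $\gamma>0$. There are constants $C,c_0>0$ and a function $S(\varepsilon)<\infty$, depending only on $\sigma$ and $\gamma$, with the following property. With probability tending to one as $N\to\infty$, the statements below hold simultaneously for all $c_\star\in(0,1]$ and all training trajectories.*

**(a) Bounded learning time.** *For every $\varepsilon>0$, we have $\mathcal E(s)\le\varepsilon$ for all $s\ge S(\varepsilon)$.*

**(b) Abrupt learning.** *Let $c_\star\le c_0$ and $s_*=\inf\{s:\mathcal E(s)\le\frac12\}$. Then $1/C\le s_*\le C$, and*
$$\mathcal E(s)\ge1-\frac{Cc_\star}{s_*-s}\quad\text{for } s<s_* .$$
*Whenever $Cc_\star\ln^2(1/c_\star)\le\varepsilon\le\frac12$,*
$$\mathcal E(s)\le\varepsilon\quad\text{for } s\ge s_*+Cc_\star\,\varepsilon^{-1}\ln^2(1/\varepsilon).$$

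**(c) A slow outlier.** *Let $c_\star\le c_0$. At time $s_*$, the matrix $\mathbf W/\sqrt N$ has moved by at most $C$ in Frobenius norm. It has at most $C$ eigenvalues of modulus at least $(1+\sigma)/2$, and one of them satisfies*
$$c_\star/C\le1-\operatorname{Re}\lambda\le|1-\lambda|\le Cc_\star .$$
*At each $s\ge s_*$, some eigenvalue satisfies $|1-\lambda|\le C(1+s)c_\star\ln^4(1/c_\star)$, provided this bound is at most one.*

Thus the relative loss falls from $0.99$ to $0.01$ within a window of length $O(c_\star)$. The network acquires a detuned line attractor, although accurate chain solutions with no slow eigenvalue also exist [4].

The proof uses only the following property of the initial weights. For some $0<r<a$ and $B\ge1$,
$$\begin{gathered}\|(z-\mathbf A_0)^{-1}\|\le B\ \text{ for }|z+a|\ge r,\qquad \|\mathbf A_0\|,|\mathbf c_0|\le B,\\ 1/B\le|\mathbf b_0|\le B,\qquad \int_0^\infty|f_0|\,dt\le\varepsilon_0 .\end{gathered}\tag{3}$$
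Here $a=\gamma^{-1/2}\ge\kappa$, and $\varepsilon_0>0$ is a small constant determined by $a,r,B$.

Condition (3) also holds for a feedforward chain of fixed gain below one, driven at its head, with zero initial read-out. So even a network that starts as such a chain acquires a slow outlier when the target memory is long enough.

### B. Dynamics with a frozen kernel

Taking $N\to\infty$ and then $\gamma\to0$ gives the flow $\dot f=K(f_\star-f)$ from $f=0$, in the original time units, with kernel [4]
$$K(t,t')=\sigma^2\mathrm e^{-t-t'}\sum_{n\ge0}(n+2)\frac{(\sigma^2tt')^n}{(n!)^2}.$$

**Proposition 2.** *For $0<\sigma<1$, this flow satisfies $\mathcal E(s)\ge1-C_\sigma c_\star\ln(2+s)$.*

*Proof.* Let $\tau=\|f_\star\|^2-L$. The flow is the gradient flow of $L/2$ in the kernel's Hilbert space, so $\|f\|_K^2\le s\tau$. Hence
$$|f(t)|\le\sqrt{s\tau K(t,t)}\le\sqrt{s\tau}\,(2+t)\,\mathrm e^{-(1-\sigma)t}.$$
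Now $\tau=\int(2ff_\star-f^2)dt$, and the integrand is at most $\min(1,2|f|)$. Splitting the integral at $t_0=\ln(2+s)/(1-\sigma)$ gives $\tau\le t_0+C_\sigma\sqrt\tau$. ∎

The frozen kernel therefore needs a time exponential in $1/c_\star$ to halve the loss. The lazy limit and the long-memory limit do not commute.

## IV. Gradient bounds at every width

In this section $\theta$ is any strictly stable network of any size. Define
$$e=f_\star-f,\qquad \Lambda=\|f_\star\|^2=\frac1{2\kappa},\qquad \tau=\Lambda-L,\qquad \beta=\langle e,f\rangle,$$
$$g=\tfrac12|\nabla L|,\qquad \nu^2=1+|\mathbf b|^2+|\mathbf c|^2,\qquad \rho^2=\nu^2+\|\mathbf A-\kappa\|^2,\qquad Z=\nu g .$$
The quantity $\tau$ measures the improvement over the zero filter.

Let $V\subset L^2(0,\infty)$ be a finite-dimensional space of exponential polynomials that is closed under differentiation $\partial$. We require that it contain $f_\star$ and the entries of $\mathrm e^{\mathbf At}$, and that $\dim V\ge3$. Let $\delta\in V$ represent evaluation at $t=0$. For $F\in V$, the Hankel operator
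$$(H_Fx)(t)=\int_0^\infty F(t+t')x(t')\,dt'$$
is symmetric on $V$. Directly from the definitions,
$$H_F\delta=F,\qquad \partial H_F=H_F\partial^\top,\qquad \partial+\partial^\top=-\delta\delta^\top,\qquad H_e+H_f=f_\star f_\star^\top. \tag{4}$$

Define $\mathcal O\boldsymbol\xi=\mathbf c^\top\mathrm e^{\mathbf At}\boldsymbol\xi$ and $\mathcal Ix=\int_0^\infty x(t)\mathrm e^{\mathbf At}\mathbf b\,dt$, so that $H_f=\mathcal O\mathcal I$. Duhamel's formula gives the classical gradient [14] in the form
$$-\tfrac12\nabla L=(\mathbf M^\top,\ \mathcal O^\top e,\ \mathcal Ie),\qquad \mathbf M=\mathcal IH_e\mathcal O .$$

The operator $T=H_eH_f$ depends only on the filter, yet it has the same nonzero eigenvalues as $\mathbf M$. Its spectral radius is therefore at most $g$. For $j\ge1$, put
$$p_j=\langle f,T^j\delta\rangle=\mathbf c^\top\mathbf M^j\mathbf b,\qquad q_j=\langle\delta,T^je\rangle=(\mathcal O^\top e)^\top\mathbf M^{j-1}\mathcal Ie .$$
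We also have $\beta=\mathbf b^\top\mathcal O^\top e$ and $\langle f,Te\rangle=\mathbf c^\top\mathbf M\mathcal Ie$. Hence
$$|p_j|\le|\mathbf b||\mathbf c|g^j,\qquad |q_j|\le g^{j+1},\qquad |\beta|\le Z,\qquad |\langle f,Te\rangle|\le Z^2. \tag{5}$$

The following identity relates these gradient-controlled quantities to the target.

**Lemma 3.** *Let $\psi=f_\star/\|f_\star\|$ and $w_j=\langle\psi,T^j\psi\rangle$. Then $w_j=p_j+q_j$ for every $j\ge1$.*

We prove this in Appendix A. It implies that when the gradient is small, $H_f$ is nearly rank one on the complement of the target. The filter then behaves like that of a two-neuron network, however large $N$ is. In Appendix B we deduce the following bounds.

**Proposition 4.** *There are absolute constants $C$ and $\eta\in(0,\frac12)$ such that every strictly stable network with $\tau>0$ satisfies the following.*

**(i)** *With $\beta^-=\max(-\beta,0)$,*
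$$\min(\tau,L)\le C\big(g+\nu\sqrt g+\beta^-\big).$$

**(ii)** *Let $\Phi(\tau)=\tau\min\{\tau,\ \tau^{1/35},\ (\Lambda/\tau)^{1/35}\}$. If $\tau<\eta\Lambda$, then either $Z\ge\Phi(\tau)/C$, or both*
$$\rho g\ge\tfrac34\tau\qquad\text{and}\qquad \nu Z\ge\tau^2/8. \tag{6}$$

**(iii)** *If $\min(\tau,L)>m_0>0$ and $\Lambda\le\Lambda_0$, then $\rho g$ is at least a positive constant depending only on $m_0$ and $\Lambda_0$.*

## V. From gradient bounds to learning curves

We now prove Theorem 1, using the length argument of Łojasiewicz and Kurdyka [15]. Constants $C$ may depend on $a,r,B$, but never on $N$ or $\kappa$.

Along (1), we have
$$\dot\tau\ge|\dot\theta|^2+g^2,\qquad \tfrac d{ds}\nu^2\le4\beta,\qquad |\beta|\le\nu g. \tag{7}$$
Appendix D shows that (7) and Proposition 4 hold at almost every time on every training trajectory, with a suitable definition of $g(s)$.

In particular, $ds\le d\tau/g^2$ and $|d\theta|\le d\tau/(2g)$. We may integrate these inequalities even if $\tau$ jumps, because $\tau$ is monotone. Both $\nu$ and $\rho$ are $1$-Lipschitz in $\theta$.

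### A. Leaving the initial condition

Bai and Yin [16] proved that, for each fixed $k$,
$$\limsup_{N\to\infty}\|(\mathbf W_0/\sqrt N)^k\|\le(k+1)\sigma^k\quad\text{almost surely}.$$
Choose $\sigma<\sigma'<r/a<(1+\sigma)/2$. Applying their bound with $k=1$ and with one large $k$ gives $\|(\mathbf W_0/\sqrt N)^n\|\le C\sigma'^n$ for all $n$, with high probability. A Neumann series then gives the resolvent bound in (3).

The norms of $\mathbf b_0$ and $\mathbf c_0$ concentrate. Averaging over the independent read-out gives $\int|f_0|=O(N^{-1/2})$ in probability. So (3) holds with probability tending to one, and the rest of the proof is deterministic.

On the ball $|\theta-\theta_0|\le1/(2B)$, the resolvent bound holds with $2B$ in place of $B$. Cauchy's formula gives $\|\mathrm e^{\mathbf At}\|\le2Br\,\mathrm e^{-(a-r)t}$. Since $0\le f_\star\le1$, on this ball we have $g\le C$ and $|\tau|\le C$, and $\mathcal Ie$ is $C$-Lipschitz.

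At initialization, $\tau\ge-C\varepsilon_0$ and
$$|\mathcal Ie|\ge|(\kappa-\mathbf A_0)^{-1}\mathbf b_0|-C\varepsilon_0\ge\frac1{B(a+B)}-C\varepsilon_0 .$$
For small $\varepsilon_0$, the flow therefore stays in the ball with $g\ge1/C$ for a fixed time $s_0>0$. After decreasing $\varepsilon_0$ further, we get
$$0<\tau_0\le\tau(s_0)\le C,\qquad \rho(s_0)\le C,$$
where $\tau_0$ depends only on $a,r,B$.

### B. The plateau

Let $\Lambda$ be large, and consider the times $s\ge s_0$ at which $\tau<\eta\Lambda$. The definition of $\Phi$ gives
$$\int_{\tau_0}^\Lambda\frac{d\tau}{\Phi(\tau)}\le C. \tag{8}$$
By Proposition 4(ii),
$$d\ln\rho\le\frac{d\tau}{2\rho g}\le\Big(\frac2{3\tau}+\frac C{\Phi(\tau)}\Big)d\tau ,$$
so $\nu\le\rho\le C\tau^{2/3}$.

The second inequality of (6) now implies $Z\ge\tau^{4/3}/C\ge\Phi/C$. Thus $Z\ge\Phi/C$ in both alternatives. Integrating once more gives $\rho\le C$, and hence $g\ge\Phi/C$.

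By (8), this phase has length at most $C$. Since $\Phi\ge\tau/C$ here, the time remaining in this phase at level $\tau$ is at most $C/\tau$.

### C. The drop

Once $\tau\ge\eta\Lambda$, we have $\min(\tau,L)\ge\eta L$. As long as $\nu^2\le L$, Proposition 4(i) gives $L\le C(g+\beta^-)$. Therefore
$$g\ge L/C\ \text{ if }\beta\ge0,\qquad g\ge L/(C\nu)\ \text{ in all cases}.$$
By (7), $\nu$ can grow only when $\beta\ge0$. Integrating the first bound gives
$$\nu\le C_1\ell,\qquad \ell=1+\ln(\Lambda/L).$$

Put $L_1=2C_1^2\ln^2\Lambda$. While $L\ge L_1$, the assumption $\nu^2\le L_1$ implies $\nu^2\le L_1/2$. By continuity of $\nu$, the estimates above hold throughout this range.

The second bound on $g$ then shows that reaching any level $L\ge L_1$ in this phase takes
$$\text{time}\le C\ell^2/L,\qquad \text{length}\le C\ell^2. \tag{9}$$

Together with Sec. V B, this gives $s_0\le s_*\le C$ and $\tau(s)\le C/(s_*-s)$ for $s<s_*$. Taking $L=\varepsilon\Lambda$ in (9) completes part (b).

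Part (b) implies part (a) for $\kappa$ below some $\kappa_1(\varepsilon)$. For $\kappa_1\le\kappa\le a$, apply Proposition 4(iii) at the times $s\ge s_0$ when $\mathcal E>\varepsilon$. It bounds $\rho g$ from below. Integrating $d\ln\rho\le d\tau/(2\rho g)$ bounds $\rho$ from above. So $g$ is bounded from below, and these times have bounded duration. This proves (a).

### D. The outlier

A bounded change in the weights can produce a long memory only by creating a slow eigenvalue. We prove the following version of this statement in Appendix C.

**Lemma 5.** *Assume (3) and fix $r<r_1<a$. Let $n=1+|\theta-\theta_0|^2$. Then $\mathbf A$ has at most $Cn$ eigenvalues in $|z+a|\ge r_1$. If also $L(\theta)\le\Lambda/2$ and $\kappa n\le1/C$, one of them satisfies*
$$-\operatorname{Re}z\ge\kappa/(Cn),\qquad |z|\le Cn\kappa .$$
*Here $C$ depends only on $a,r,r_1,B$.*

Take $r_1=a(1+\sigma)/2$. For $s\ge s_*$ we have $L(\theta_s)\le\Lambda/2$, using lower semicontinuity at $s_*$. The length bounds give $n\le C$ at time $s_*$.

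After the loss reaches $L_1$, (7) and Cauchy–Schwarz bound the further displacement by $\sqrt{sL_1}$. With (9), this gives $n\le C(1+s)\ln^4\Lambda$ at all times. Lemma 5 now yields part (c). ∎

### E. The infinite-memory limit of the reduced model

The same estimates settle the conjecture of Ref. [4] for initial data with $c>0$ and $0<u<2$, which includes small initialization. Up to a factor of two in time, their reduced model is (1) with $N=1$, $\mathbf A=-c$ and $\mathbf b=\mathbf c=u$. At $\kappa=0$ it reads
$$\dot c=\frac{u^2(u^2-4)}{4c^2},\qquad \dot u=\frac{u(2-u^2)}{2c}.$$
Here $u^2$ moves monotonically toward $2$. So $c$ reaches zero at a finite time $s_\infty$, and $\tau=u^2(4-u^2)/(2c)$ diverges there.

As $\kappa\downarrow0$, solutions converge to this one for $s<s_\infty$, by continuous dependence. For small $\kappa>0$ they never leave the stable region, since $\tau>0$ implies $\tau\le8c/\kappa^2$.

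Sections V B and V C need only a positive initial $\tau$ and a bounded initial $\rho$. They give $\mathcal E(s)\to0$ for every $s>s_\infty$, which forces $(c,u)\to(0,1)$. The limit therefore exists at every $s\ne s_\infty$.

## VI. Discussion

Abrupt learning and the creation of a slow mode do not require small weights. For leaky integration with sufficiently long memory, they occur at every stable Gaussian initialization scale and every fixed $\gamma>0$. Feature learning reduces the dependence of training time on memory length from exponential to bounded.

The theorem has several limits.

- It concerns a single exponential target, linear dynamics, and the population loss. Lemma 3 uses the rank-one Hankel operator of the target, so oscillatory and multi-timescale targets need a further idea.
- The constants are not uniform as $\gamma\to0$ or $\sigma\to1$.
- The slow eigenvalue is located up to a constant factor. We do not show that it is unique or real.
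- We do not exclude that a hidden mode touches the stability boundary during training. If one does, the conclusions apply to the constrained continuation (2).

## Appendix A: The Hankel identity

The resolvent manipulations below are in the spirit of Pöppe's Hankel-operator method for integrable equations [17].

By (4),
$$\partial T=H_e\partial^\top H_f=-T\partial^\top-ef^\top,$$
and so
$$[\partial,T]=T\delta\delta^\top-ef^\top. \tag{A1}$$
For large $\zeta$, let $\Gamma=(\zeta-T)^{-1}$. Then $[\partial,\Gamma]=\Gamma[\partial,T]\Gamma$. Pair both sides with $f_\star$ on the left and right, and use
$$\partial f_\star=-\kappa f_\star,\qquad \partial^\top f_\star=\kappa f_\star-\delta,\qquad \Gamma T=\zeta\Gamma-1 .$$
The result is
$$\langle\psi,\Gamma\psi\rangle=\zeta\langle\delta,\Gamma f_\star\rangle\langle f_\star,\Gamma\delta\rangle-\langle f_\star,\Gamma e\rangle\langle f,\Gamma f_\star\rangle. \tag{A2}$$

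Next, since $H_e+H_f=f_\star f_\star^\top$,
$$H_f\Gamma+\Gamma H_e=\Gamma\big(\zeta f_\star f_\star^\top-H_ef_\star f_\star^\top H_f\big)\Gamma .$$
Pair this with $\delta$ on both sides. Because $\Gamma H_e$ is symmetric, the right side becomes that of (A2). Hence
$$\langle\psi,\Gamma\psi\rangle=\langle f,\Gamma\delta\rangle+\langle\delta,\Gamma e\rangle .$$
Expanding in $1/\zeta$ proves Lemma 3. ∎

## Appendix B: Proof of the gradient bounds

Write $H=H_f$, $G=\langle f,f_\star\rangle$ and $P=1-\psi\psi^\top$. Note that $G=\tau-\beta$ and $\|f\|^2=\tau-2\beta$.

### 1. The Hankel operator is nearly rank one

Let $k_1\ge k_2\ge\cdots$ be the singular values of $H$ restricted to $\psi^\perp$. This shifted Hankel operator is also central to the work of Gérard and Grellier [18]. Put
$$X^2=k_1^2+|w_1|,\qquad Y^2=Z+Z^{3/2}.$$
We claim that
$$X\le2(g+\nu\sqrt g),\qquad k_2^2\le2Y^2,\qquad |k_1^2-w_1|\le5Y^2. \tag{B1}$$

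Since $PH_e=-PH$, we have $PTP=-PH^2P$. Cramer's rule gives
$$\langle\psi,\Gamma\psi\rangle=\frac{\prod_i(\zeta+k_i^2)}{\det(\zeta-T)} .$$
So in $|\zeta|>g$, the zeros of
$$\Theta(\zeta)=\zeta+w_1+\sum_{j\ge2}w_j\zeta^{1-j}$$
are exactly the numbers $-k_i^2$ in that region, with multiplicity.

Lemma 3 and (5) give $|w_j|\le(|\mathbf b||\mathbf c|+g)g^j$. If $k_1^2>g$, the equation $\Theta(-k_1^2)=0$ implies
$$1\le\frac{(|\mathbf b||\mathbf c|+g)g}{k_1^2-g}.$$
Thus $k_1^2$ and $|w_1|$ are always at most $\nu^2g+g^2$. This proves the first claim, and all three when $g=0$.

For $j\ge2$ we have $|w_j|\le Z^j(1+Z)\le Y^{2j}$. On $|\zeta|>2Y^2$, the sum in $\Theta$ therefore has modulus below $Y^2$ and derivative of modulus below one. So $\Theta$ has at most one zero in $(-\infty,-2Y^2)$, counted with multiplicity. This proves the second claim.

If $k_1^2>2Y^2$, then $|k_1^2-w_1|\le Y^2$. Otherwise $\Theta$ has no real zero with $|\zeta|>2Y^2$, and the intermediate value theorem forces $|w_1|\le3Y^2$. This proves the third claim.

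### 2. Proof of (i)

For $F\in\{e,f\}$, let $d_F=\langle\psi,H_F\psi\rangle$ and $G_F=\langle F,f_\star\rangle$. We have $w_1=d_ed_f-\|PH\psi\|^2$, so $|d_ed_f|\le X^2$. Choose $F$ with $|d_F|\le X$. Then
$$\|H_F\|\le|d_F|+2k_1\le3X,\qquad\text{and in particular}\qquad \|H\|\le\Lambda+3X. \tag{B2}$$

The quantity $G_F^2-\langle F,H_FF\rangle$ equals $p_1$ if $F=f$, and $q_1$ if $F=e$. Both are at most $X^2+g^2$ in modulus. Since $\|F\|^2=G_F-\beta$,
$$G_F^2\le X^2+g^2+3X(|G_F|+\beta^-).$$
Hence $|G_F|\le C(X+g+\beta^-)$. Finally, $\tau\le2G_f$ and $L\le|G_e|+\beta^-$. With (B1), this proves (i). ∎

### 3. An eigenvalue bound

We have $\mathcal O\mathbf A=\partial\mathcal O$. So $(\kappa-\mathbf A)\mathbf M$ has the same nonzero eigenvalues as
$$\mathcal B=H_e(\kappa-\partial)H=f_\star f^\top-\mathcal A,\qquad \mathcal A=H(\kappa-\partial)H .$$
Here we used $(\kappa-\partial^\top)f_\star=\delta$. Equation (4) also gives
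$$\mathcal Af_\star=Hf,\qquad \langle x,\mathcal Ax\rangle=\kappa\|Hx\|^2+\tfrac12\langle f,x\rangle^2 .$$
Consequently $\|(\zeta+\mathcal A)^{-1}\|\le1/\operatorname{Re}\zeta$ on the right half-plane. On that half-plane define
$$\chi(\zeta)=1-\langle f,(\zeta+\mathcal A)^{-1}f_\star\rangle .$$
Every zero of $\chi$ is an eigenvalue of $\mathcal B$, so its modulus is at most $\|\kappa-\mathbf A\|\,\|\mathbf M\|\le\rho g$.

We claim that, when $\tau>0$,
$$\|Hf\|^2\le G^3/16\quad\Longrightarrow\quad\rho g\ge\tfrac34\tau. \tag{B3}$$
For $\zeta>0$, let $x=(\zeta+\mathcal A)^{-1}Hf$. Then $\zeta\chi(\zeta)=\zeta-G+\langle f,x\rangle$, and
$$\tfrac12\langle f,x\rangle^2\le\|x\|\|Hf\|-\zeta\|x\|^2\le\frac{\|Hf\|^2}{4\zeta}.$$
Under the hypothesis of (B3), this gives $\chi(3G/4)\le0$. As $\chi\to1$ at $+\infty$, it has a zero in $[3G/4,\infty)$. By Cauchy–Schwarz,
$$\rho g\ge\|\kappa-\mathbf A\|\,\|\mathbf M\|+|\mathbf b||\mathcal O^\top e|\ge\tfrac34G+|\beta|\ge\tfrac34\tau .$$

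### 4. Proof of (ii)

**Scales.** Assume $0<\tau\le\Lambda/2$, and put $R=\tau+Z+Y$. Then $G$ and $\|f\|^2$ lie in $[0,2R]$.

We have $\|H\|\le C(X+Z)$. This is immediate if $F=f$ in (B2). If $F=e$, it follows from $\Lambda\le2L\le C(X+Z)$.

Using $w_1=G^2-\langle f,Hf\rangle+q_1$ and (B1), we get
$$X^2\le2|w_1|+5Y^2\le CR(R+X).$$
So $X$ and $\|H\|$ are both $O(R)$.

Set $\omega=Y/R+\sqrt{R/\Lambda}$. We show that either (6) holds or
$$\tau^9\le C\omega R^9. \tag{B4}$$
This is trivial if $\omega>1$, so assume $\omega\le1$.

**Reduction to scalars.** Integrating $f=(\kappa-\partial)Hf_\star$ against $Hf_\star$ gives
$$2\langle f,Hf_\star\rangle=G^2+\|H\psi\|^2. \tag{B5}$$
Hence $\langle Hf,\psi\rangle=O(\omega R^{3/2})$. Also $\langle f,\psi\rangle=G/\sqrt\Lambda=O(\omega R^{1/2})$.

Let $\phi\perp\psi$ be a unit vector with $\|H\phi\|=k_1$. Put $\alpha=\langle f,\phi\rangle$ and $\mu=\langle\phi,H\phi\rangle$. By (B1), $HP=H\phi\phi^\top+O(\omega R)$. Transposing gives $PH\phi=\mu\phi+O(\omega R)$. Therefore
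$$Hf=\alpha H\phi+O(\omega R^{3/2})=\alpha\mu\phi+O(\omega R^{3/2}).$$

Give $G,\mu,k_1,\alpha^2$ degree one, and give $p_1,q_1$ degree two. A quantity of degree $d$ is $O(R^d)$. We write $\simeq$ for equality up to $O(\omega R^d)$. The last display implies
$$\langle f,H^jf\rangle\simeq\mu^j\alpha^2\quad(j=1,2,3),\qquad \|Hf\|^2\simeq k_1^2\alpha^2 .$$

Next, $(G-H)f=H_ef-Ge$, so
$$\langle f,H(G-H)^2f\rangle=p_2-2G\langle f,Te\rangle+G^2q_1 .$$
The first two terms on the right are $O(\omega R^4)$, by (5) and $Z\le\min(R,Y^2)$. Altogether,
$$\begin{gathered}p_1\simeq G^2-\mu\alpha^2,\qquad p_1+q_1\simeq k_1^2,\\ k_1^2\alpha^2\simeq\mu^2\alpha^2,\qquad \mu\alpha^2(G-\mu)^2\simeq G^2q_1 .\end{gathered}\tag{B6}$$

By (5), $p_1^2|q_1|\le Z^4\le Y^6$. So $p_1\simeq0$ or $q_1\simeq0$.

**Case $p_1\simeq0$.** Then $G^2\simeq\mu\alpha^2$ and $q_1\simeq k_1^2$. The last two relations of (B6) give
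$$\mu\alpha^2\big[(G-\mu)^2-\mu^2\big]\simeq0,$$
that is, $G^3(G-2\mu)\simeq0$. Multiplying by $\alpha^2$ gives $G^4(2G-\alpha^2)\simeq0$.

Since $0<\tau=2G-\|f\|^2\le2G-\alpha^2\le2G$, we obtain $\tau^5\le C\omega R^5$. This implies (B4).

**Case $q_1\simeq0$.** Then $\mu\alpha^2\simeq G^2-k_1^2$ and $\mu\alpha^2(G-\mu)^2\simeq0$. Hence
$$(\mu\alpha^2)^3\simeq\mu\alpha^2(G^2-\mu^2)^2\simeq0 .$$
It follows that
$$|\langle f,Hf\rangle|\le C\omega^{1/3}R^2,\qquad \|Hf\|^2\le C\omega^{1/3}R^3 .$$
Suppose (B4) fails with a sufficiently large constant. As $G\ge\tau/2$, these two quantities are then at most $G^2/2$ and $G^3/16$, respectively. Thus $\nu Z\ge p_1\ge\tau^2/8$, and (B3) applies. This is (6).

**Consequence of (B4).** There are three possibilities.

- If $\max(Y,Z)\le\tau$, then $R\le3\tau$. For $\tau<\eta\Lambda$ with $\eta$ small, (B4) forces $\tau\le CY$.
- If $Y\ge\tau$, the same bound $\tau\le CY$ holds trivially.
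- Otherwise $Z>\tau>Y$. Then $Z>1$, $R\le3Z$ and $Y\le2Z^{3/4}$.

In the first two cases, $Z\ge\min(\tau^2,\tau^{4/3})/C$. In the third, (B4) gives $\tau^9\le C(Z^{35/4}+Z^{19/2}\Lambda^{-1/2})$, so
$$CZ\ge\tau\min\{\tau^{1/35},(\Lambda/\tau)^{1/19}\}.$$
In every case $Z\ge\Phi(\tau)/C$. ∎

### 5. Proof of (iii)

Suppose there is a sequence of networks with $\min(\tau,L)>m_0$, $\Lambda\le\Lambda_0$ and $\rho g\to0$. Then $Z,Y,\beta,k_2\to0$, and $\|e\|,\|f\|$ are bounded. By (B1) and (B2), $X^2\le C(1+X)$, so $H$ is bounded too.

**A two-dimensional limit.** Let $\Pi$ project onto the plane spanned by $\psi$ and the vector $\phi$ defined above. Since $k_2\to0$, the operators $H_f$ and $H_e$ differ from their compressions to this plane by $o(1)$.

Identify the planes with $\mathbb R^2$. Pass to a subsequence along which $\Lambda$, the compressions, and $\Pi f,\Pi e$ converge, and mark limits with a bar.

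The spectral radius of $T$ tends to zero. Nonzero eigenvalues of $\bar T=\bar H_e\bar H_f$ would persist under small perturbations, so $\bar T$ is nilpotent. From (5) and (B1),
$$\begin{gathered}\langle\bar H_e\bar f,\bar H_f\bar H_e\bar f\rangle=0,\qquad \langle\bar f,\bar T\bar e\rangle=0,\\ \langle\bar f,\bar H_e\bar f\rangle=\langle\psi,\bar T\psi\rangle=\bar k_1^2 .\end{gathered}\tag{B7}$$

If $\bar k_1=0$, then $\bar H_f=d\,\psi\psi^\top$, and nilpotency gives $d\in\{0,\bar\Lambda\}$. Equation (B5) gives $\bar G=d$. So $\tau\to0$ or $L\to0$, a contradiction. Hence $\bar k_1>0$, and $\bar T$ has rank one.

Suppose $\bar H_e$ is invertible. Then $\bar H_f$ is a nonzero multiple of some $\xi\xi^\top$. By $\operatorname{tr}\bar T=0$ and the first relation of (B7), the nonzero vector $\bar H_e\xi$ is orthogonal to both $\xi$ and $\bar f$. So $\bar f\parallel\xi$, which gives $\bar k_1=0$. This is again a contradiction.

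Therefore $\bar H_e$ is a nonzero multiple of some $\xi\xi^\top$, with $\langle\bar f,\xi\rangle\ne0$. The range and kernel of $\bar T$ both equal $\mathbb R\xi$. By (B7), $\bar T\bar e=0$, so $\bar e\parallel\xi$.

Also $\bar e\ne0$, since $\langle e,f_\star\rangle=L+\beta$. Thus $\zeta_0=\langle\bar e,\bar f\rangle$ is nonzero. It is positive because
$$\langle\Pi e,\Pi f\rangle=\beta+\|(1-\Pi)f\|^2 .$$

**An eigenvalue near $\zeta_0$.** Let $x=Tf_\star$, whose limit is a nonzero multiple of $\xi$. By (4), $\mathcal B=T(\kappa+\partial+\delta\delta^\top)$. With (A1), this gives
$$\mathcal Bx=TH_ef-G\,Te+\langle e,Hf_\star\rangle H_ef=\zeta_0x+o(1).$$
Equivalently, $(\zeta_0+\mathcal A)x=\langle f,x\rangle f_\star+o(1)$. Inverting and pairing with $f$ gives $\chi(\zeta_0)\to0$.

The functions $\chi$ satisfy $|\chi-1|\le C/\operatorname{Re}\zeta$. By the theorems of Montel and Hurwitz, a subsequence has zeros converging to $\zeta_0>0$. This contradicts $\rho g\to0$. ∎

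## Appendix C: Counting and locating outliers

We prove Lemma 5. Let
$$Q(z)=(z-\mathbf A_0)^{-1}(\mathbf A-\mathbf A_0),\qquad \mathcal D(z)=\det(\mathbf I-Q)\,\mathrm e^{\operatorname{tr}Q}.$$
Carleman's inequalities [19] state that, for matrices of any size,
$$|\mathcal D|\le\mathrm e^{|Q|^2/2},\qquad \|\mathcal D\,(\mathbf I-Q)^{-1}\|\le\mathrm e^{(1+|Q|^2)/2}.$$

On $|z+a|\ge r$, the function $\mathcal D$ is analytic and equals one at infinity. Its zeros there are the eigenvalues of $\mathbf A$, and $|Q|^2\le B^2n$. Jensen's formula bounds the number of zeros in $|z+a|\ge r_1$ by $Cn$. It also shows that $\ln|\mathcal D|$ has nonnegative mean on the circle $|z+a|=r_1$.

Let $\hat f(z)=\mathbf c^\top(\mathbf I-Q)^{-1}(z-\mathbf A_0)^{-1}\mathbf b$ be the transfer function. The two inequalities give $\ln^+|\hat f|\le Cn-\ln|\mathcal D|$. So the mean of $\ln^+|\hat f|$ on that circle is at most $Cn$.

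Now assume $L\le\Lambda/2$, so that all poles of $\hat f$ have negative real part. If $-\kappa$ is a pole, we are done. Otherwise, let $z_j$ be the poles in $|z+a|\ge r_1$, with multiplicity, and put
$$\Psi(z)=1-(z+\kappa)\hat f(z),\qquad J(z)=\prod_j\frac{z-z_j}{z+\bar z_j}.$$
The product $\Psi J$ is bounded and analytic in $\Omega=\{\operatorname{Re}z<0,\ |z+a|>r_1\}$. Also $|J|\le1$ there, and $\Psi(-\kappa)=1$. Subharmonicity gives
$$\ln|J(-\kappa)|\le\int_{\partial\Omega}\ln|\Psi|\,d\mathfrak m ,$$
where $\mathfrak m$ is harmonic measure at $-\kappa$.

*On the circle,* $\mathfrak m$ has density at most $C\kappa$. Indeed, a Möbius map sends $\Omega$ to a fixed annulus. The Poisson kernel of one boundary circle is smooth near the other circle and vanishes on it. So the circle contributes at most $C\kappa n$.

*On the imaginary axis,* $d\mathfrak m\le\kappa\,dy/[\pi(\kappa^2+y^2)]$. Plancherel's theorem gives $\int|\Psi|^2d\mathfrak m\le2\kappa L\le\frac12$ there. Using $\ln|\Psi|\le\frac12(|\Psi|^2-1)$, the axis contributes at most $-\frac14+C\kappa$.

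For small $\kappa n$, we conclude that $|J(-\kappa)|\le\mathrm e^{-1/8}$. There are at most $Cn$ factors, so for some $j$,
$$\frac{4\kappa|\operatorname{Re}z_j|}{|\kappa-z_j|^2}=1-\Big|\frac{\kappa+z_j}{\kappa-\bar z_j}\Big|^2\ge\frac1{Cn}.$$
Both bounds follow from $|\kappa-z_j|\ge\max(\kappa,|z_j|)$. ∎

## Appendix D: Continuing the flow at the stability boundary

**Existence.** By Fatou's lemma, $L:\mathcal S\to[0,\infty]$ is lower semicontinuous, so (2) has a minimizer. Let $\theta^h$ interpolate the iterates linearly. For $kh<s<(k+1)h$, let $\tilde\theta^h_s$ be a minimizer of (2) with step $s-kh$.

We use De Giorgi's estimates [13, Secs. 3.1–3.2]. They give $L(\theta_{k+1})\le L(\tilde\theta^h_s)\le L(\theta_k)$. They also provide a measurable function $g^h(s)$, at least the descending slope of $L/2$ at $\tilde\theta^h_s$, such that
$$L(\theta_j)+\int_{ih}^{jh}\big(|\dot\theta^h|^2+(g^h)^2\big)ds\le L(\theta_i)\qquad(i<j).$$

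The theorems of Arzelà–Ascoli and Helly give subsequential limits $\theta_s$ and $L(s)$, with $L(\theta_s)\le L(s)$. Put $g(s)=\liminf_h g^h(s)$. Fatou's lemma and weak lower semicontinuity give the first inequality of (7).

Each minimizer lies within $\sqrt{hL(\theta_0)}$ of the preceding iterate. In the strictly stable region, (2) is therefore the backward Euler scheme, which converges to (1).

**Gradient bounds on $\mathcal S$.** Let $\theta\in\mathcal S$ have finite loss. Let $\mathcal R$ be its reachable subspace, and let $\mathcal N$ be the unobservable part of $\mathcal R$. In an orthonormal basis adapted to $\mathcal N\subset\mathcal R\subset\mathbb R^N$, the matrix $\mathbf A$ is block upper triangular, and
$$\mathbf b=(*,\mathbf b',0),\qquad \mathbf c=(0,\mathbf c',*).$$
The middle block $(\mathbf A',\mathbf b',\mathbf c')$ is a minimal realization of $f$, so it is strictly stable.

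Small changes to this block stay in $\mathcal S$, and the filter remains that of the block. The block's gradient norm is therefore at most the descending slope at $\theta$. Its values of $\nu$ and $\rho$ are at most those of $\theta$.

Proposition 4 and the bound $|\beta|\le\nu g$ are monotone in these three quantities. They thus hold at $\tilde\theta_s^h$, with $g^h(s)$ in place of $g$.

**Passing to the limit.** At almost every $s$, the function $L(s)$ is continuous and $g(s)$ is finite. Take a subsequence with $g^h(s)\to g(s)$. Then $\tilde\theta^h_s\to\theta_s$ and $L(\tilde\theta_s^h)\to L(s)$.

By (B1) and (B2), the Hankel norms stay bounded along this subsequence. A stable, strictly proper transfer function is bounded on the imaginary axis by twice the sum of its Hankel singular values [20], hence by $2N\|H_f\|$. Bounded parameters also give $\hat f(iy)=O(1/|y|)$ uniformly.

At fixed $N$, dominated convergence therefore gives $L(\theta_s)=L(s)$. Since $\beta=\tau-\hat f(\kappa)$ converges as well, all the gradient bounds pass to the limit.

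Finally, optimality in (2) under rescaling of $\mathbf b$ gives
$$\mathbf b_{k+1}^\top(\mathbf b_{k+1}-\mathbf b_k)=h\beta(\theta_{k+1}),$$
and likewise for $\mathbf c$. Hence $\nu_{k+1}^2-\nu_k^2\le4h\beta(\theta_{k+1})$. As $|\beta|\le\|e\|\|f\|$ is bounded, summing and passing to the limit gives the second inequality of (7). ∎
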